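\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\newtheorem{defin}[teor]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\set}{\mathcal{O}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\uno}{\mathbf{1}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{\Large\bf Nowhere smooth value functions in mixed singular/switching control of modulated diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Kelbert and Moreno-Franco proved that the value function of a mixed singular/switching control problem for a modulated diffusion belongs to $W^{2,\infty}_{\rm loc}$. We show that this cannot be improved to piecewise smoothness, even for polynomial data. The example is a planar Brownian motion in a disc, with two regimes and five Markov states. Given a compact subset of the disc, we choose the constants of the model and a $C^5$-open set of running and control costs. For all $C^\infty$ costs in this set, no component of the value function is $C^\infty$ near any point of the compact subset. The same problems have closed $C^2$ free boundaries along which smooth fit holds and which contain no $C^\infty$ arc.
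\end{abstract}

\section{Introduction and main results}

Our aim is to exhibit a limit to the regularity theory of Kelbert and Moreno-Franco \cite{KM}. In their problem, a singular control acts on a multidimensional diffusion modulated by a finite Markov chain, and a switching control selects the generator of the chain. They show that the value function has locally bounded second derivatives. These derivatives may jump at a free boundary, so the natural improvement is a partial one: for smooth data, the value function should be smooth away from a thin set. We prove that in dimension two it need not be smooth on any open subset of a prescribed interior region.

The example may be read as a tracking problem. In three states of the chain, the controller confines the process to a region that depends on the state. When the chain enters such a state, the process is carried to that region along a curve, which we call a ray. The value function has no smoothing across rays. A singularity therefore travels along a ray, and when the ray crosses the boundary of another confinement region, a weaker singularity leaves along a new ray. We arrange that the singularities created by the switching control are scattered in this way over a dense set.

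We know of no earlier example of this behaviour in a uniformly elliptic control problem with smooth data.

\subsection{Model formulation}

Let $\set\subset\R^d$ be a bounded domain, $\mathbb M=\{1,\dots,m\}$ the set of regimes and $\mathbb I=\{1,\dots,n\}$ the set of states. While the regime is $\ell$, the chain $I$ has generator $Q_\ell=(q_\ell(\iota,\kappa))$. A switch from $\ell$ to $\ell'$ costs $\vartheta_{\ell,\ell'}$ and does not alter the current state of the chain. The controlled process follows
\[
\dd X_t=-b_{I_t}(X_t)\,\dd t+\sigma_{I_t}(X_t)\,\dd W_t-e_t\,\dd\zeta_t,\qquad |e_t|=1,
\]
with $\zeta$ non-decreasing, until it leaves $\set$. In state $\iota$, the running cost is $h_\iota$, the cost per unit of displacement is $g_\iota$, the terminal cost is $f_\iota$ and the discount rate is $c_\iota$. The value function $V=(V_{\ell,\iota})$ is the infimum of the expected discounted total cost. With $a_\iota=\frac12\sigma_\iota\sigma_\iota^{\rm T}$, the Hamilton--Jacobi--Bellman (HJB) equation is
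\begin{equation}\label{hjb}
\max\Big\{[c_\iota-\mathcal L_{\ell,\iota}]u_{\ell,\iota}-h_\iota,\ |\D u_{\ell,\iota}|-g_\iota,\ u_{\ell,\iota}-\min_{\ell'\ne\ell}[u_{\ell',\iota}+\vartheta_{\ell,\ell'}]\Big\}=0\quad\text{in }\set,
\end{equation}
with $u_{\ell,\iota}=f_\iota$ on $\partial\set$, where
\[
\mathcal L_{\ell,\iota}u_{\ell,\iota}=\tr[a_\iota\D^2u_{\ell,\iota}]-\langle b_\iota,\D u_{\ell,\iota}\rangle+\sum_{\kappa\ne\iota}q_\ell(\iota,\kappa)[u_{\ell,\kappa}-u_{\ell,\iota}].
\]

Hypotheses (H1)--(H6) of \cite{KM} ask for a convex $C^{4,\alpha}$ domain, $C^{2,\alpha}$ data, uniform ellipticity, $c_\iota>0$, non-negative costs, and switching costs that satisfy the triangle inequality and have no loop of zero cost. They also ask for a function in $C^1(\overline\set)\cap C^2(\set)$ with boundary values $f_\iota$ that makes the left-hand side of \eqref{hjb} at most a negative constant. Under these hypotheses, \eqref{hjb} has a unique non-negative solution in $C^0(\overline\set)\cap W^{2,\infty}_{\rm loc}(\set)$, and it equals $V$ \cite[Prop.~1.1, Thm.~1.2]{KM}. We use this result only for the existence of $u$ and for its interpretation.

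For a single equation with a gradient constraint, the $W^{2,\infty}$ theory is due to Evans \cite{E}, Wiegner \cite{Wi} and Ishii and Koike \cite{IK}; see also \cite{Hy}. Our example differs from what is known beyond that class in two respects.
\begin{enumerate}[label=(\roman*)]
\item The singularities of the value function are dense in a region. In one-dimensional modulated problems such as \cite{JP}, the value function is assembled from smooth pieces. Chen and Qian \cite{CQ} obtain $W^{3,p}$ regularity for concave solutions with coordinatewise constraints where at most one constraint binds, and show that $C^3$ fails across the free boundary. Ha and Jeon \cite{HJ} find a corner in a switching boundary. Schaeffer \cite{S2} constructs very irregular contact sets for $C^\infty$ obstacles, but his solutions are smooth on an open dense set.
\item Non-degenerate $C^2$ free boundaries fail to be smooth. For the obstacle problem with analytic data, a non-degenerate $C^2$ free boundary is analytic \cite{KN}. For convex singular control without modulation, Soner and Shreve \cite{SS} obtain a $C^{2,\alpha}$ free boundary in the plane, and Williams, Chow and Menaldi \cite{WCM} prove regularity away from corner points.
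\end{enumerate}

\subsection{Assumptions and main results}

Write $B_r(x)$ for an open disc and $B_r=B_r(0)$. ``Smooth'' means $C^\infty$. The example has the following form, with constants $q\in(0,\frac12)$, $\vartheta\in(0,1)$ and $f>0$.

\subsubsection*{Assumptions}
{\it
\begin{enumerate}[label=(A\arabic*)]
\item $\set=B_6\subset\R^2$, $\mathbb M=\{1,2\}$ and $\mathbb I=\{1,\dots,5\}$.
\item $a_\iota$ is the identity, $b_\iota=0$, $c_\iota=1-q$, $f_\iota=f$ and $\vartheta_{1,2}=\vartheta_{2,1}=q\vartheta$.
\item In regime $\ell$, the only transition out of $\iota$ leads to $\pi_\ell(\iota)$ and has rate $q$, where
\[
\pi_\ell(1)=4,\qquad\pi_\ell(4)=5,\qquad\pi_\ell(5)=\ell+1,\qquad\pi_\ell(2)=\pi_\ell(3)=1.
\]
\end{enumerate}}
Put $L=\Delta-1$, $\ell'=3-\ell$ and $H_{\ell,\iota}=h_\iota+q\,u_{\ell,\pi_\ell(\iota)}$. Then \eqref{hjb} reads
\begin{equation}\label{sys}
\max\big\{-Lu_{\ell,\iota}-H_{\ell,\iota},\ |\D u_{\ell,\iota}|-g_\iota,\ u_{\ell,\iota}-u_{\ell',\iota}-q\vartheta\big\}=0.
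\end{equation}

\begin{teor}\label{main}
Let $5\le R<6$. There are constants $q,\vartheta,f$ and a non-empty open set $\mathcal W\subset C^5(\overline\set)^{10}$ such that, for $(g,h)=(g_\iota,h_\iota)_{\iota\in\mathbb I}\in\mathcal W$, the problem {\rm(A1)--(A3)} satisfies {\rm(H1)--(H6)} of \cite{KM}. If $(g,h)\in\mathcal W$ is smooth, then the solution $u=V$ has the following properties.
\begin{enumerate}[label=\rm(\roman*)]
\item No component $u_{\ell,\iota}$ is $C^\infty$ on any non-empty open subset of $B_R$.
\item Let $\iota\le3$. The set $\Cc_{\ell,\iota}=\{x\in B_R:|\D u_{\ell,\iota}|<g_\iota\}$ is bounded by a closed $C^2$ curve $\Gamma_{\ell,\iota}\subset B_R$. We have $u_{\ell,\iota}\in C^2(B_R)$, the gradient $\D u_{\ell,\iota}$ is transversal to $\Gamma_{\ell,\iota}$, and $g_\iota^2-|\D u_{\ell,\iota}|^2\ge C^{-1}\dist(\cdot,\Gamma_{\ell,\iota})^2$ in $\Cc_{\ell,\iota}$. Nevertheless, no arc of $\Gamma_{\ell,\iota}$ is $C^\infty$.
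\end{enumerate}
In particular, {\rm(i)} and {\rm(ii)} occur with polynomial costs $g_\iota,h_\iota$.
\end{teor}

The last sentence follows from the density of polynomials in $C^5(\overline\set)$. The next proposition is elementary. It shows that the dimension is the lowest possible, and that the phenomenon is absent from the penalized problems through which \cite{KM} constructs $V$. Their solution $u^\varepsilon$ satisfies \eqref{hjb} with the gradient constraint removed and a smooth penalty $\psi_\varepsilon(|\D u^\varepsilon_{\ell,\iota}|^2-g_\iota^2)$ added to the first entry.

\begin{prop}\label{pos}
Let $d,m,n$ be arbitrary. Assume {\rm(H1)--(H6)}, with smooth data and $g_\iota>0$. Then $u^\varepsilon$ is smooth on an open dense subset of $\set$. If $d=1$, so is $u$.
\end{prop}

\begin{rem}
The singularities become weaker each time they pass to a new ray. We do not claim that $V$ is nowhere $C^k$ for some finite $k$. The openness in Theorem \ref{main} refers to $g$ and $h$; the dynamics and the other costs are fixed.
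\end{rem}

In Section \ref{s2} we choose the data and locate the free boundaries. In Section \ref{s3} we show that smoothness along an outgoing ray forces smoothness along the incoming one, and is impossible where a switching boundary is met. In Section \ref{s4} we combine this with an expanding return map to prove Theorem \ref{main}. The appendix contains the proofs of two auxiliary lemmas and of Proposition \ref{pos}. For non-integer $s$, $C^s$ denotes the usual H\"older class. Standard elliptic theory is used as in \cite{GT}.

\section{Choice of the data and structure of the solution to the HJB equation \eqref{sys}}\label{s2}

Besides \eqref{sys}, we use the \emph{frozen system}, which consists of the two equations with a fixed $\iota$ in which $H_{1,\iota},H_{2,\iota}$ are regarded as given. We also use the scalar equation
\begin{equation}\label{scal}
\max\{-Lv-H,\ |\D v|-g\}=0.
\end{equation}
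Sub- and super-solutions in a bounded open set $G$ are taken in $C^0(\overline G)\cap W^{2,p}_{\rm loc}(G)$, $p>2$, in the almost everywhere sense.

\begin{lema}\label{comp}
Consider any of these three problems, with continuous non-negative sources and continuous positive gradient bounds. Let $v$ be a sub-solution, $w$ a super-solution and $0<\lambda<1$. If the maximum of $\lambda v-w$ over $\overline G$ and over all components is positive, it is attained only on $\partial G$. In particular, $v\le w$ on $\partial G$ implies $v\le w$ in $G$.
\end{lema}

\begin{proof}
Suppose that a positive maximum is attained at an interior point $x_0$ by the component $(\ell,\iota)$. At $x_0$,
\[
|\D w_{\ell,\iota}|=\lambda|\D v_{\ell,\iota}|<g_\iota,\qquad w_{\ell,\iota}-w_{\ell',\iota}\le\lambda(v_{\ell,\iota}-v_{\ell',\iota})<q\vartheta.
\]
Hence the first entry of the equation is non-negative for $w$ a.e.\ near $x_0$. There $\psi=\lambda v-w$ satisfies $\Delta\psi_{\ell,\iota}\ge\psi_{\ell,\iota}-q\psi_{\ell,\pi_\ell(\iota)}$, the last term being absent in the frozen and scalar cases. The right-hand side is continuous and positive at $x_0$. This contradicts Bony's maximum principle \cite{Bo}. The last assertion follows as $\lambda\uparrow1$.
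\end{proof}

Comparison with constants gives
\begin{equation}\label{c0}
0\le u_{\ell,\iota}\le\max\{f,\ 2\max_\kappa\|h_\kappa\|_\infty\}.
\end{equation}

\subsection{The reference rays}

Let $o_1=0$, $o_2=o_3=(0,3)$ and $\Gamma^0_\iota=\partial B_1(o_\iota)$. Put $\kappa_1=\log_23$ and $\kappa_2=16/(3-4\ln2)>0$. For $\eta>0$, take a smooth even function $\chi$ that vanishes on $[-16\eta,16\eta]$ and has $\chi'>0$ on $(16\eta,\infty)$. With $\omega(t)=-\frac12\kappa_1t^2+M\chi(t)$, define
\begin{gather*}
\Psi_1=\tfrac12x_2^2+\omega(x_1),\\
\Psi_2=\tfrac12|x-o_2|^2+\kappa_2\eta\,x_1(x_2-\tfrac32),\qquad\Psi_3=\tfrac12|x-o_2|^2-\kappa_2\eta\,x_1(x_2-\tfrac32).
\end{gather*}

\begin{lema}\label{geo}
For every small $\eta$ there is $M$ with the following properties.
\begin{enumerate}[label=\rm(\roman*)]
\item In $\overline B_7$, $\langle\D\Psi_\iota,x-o_\iota\rangle>0$ if $|x-o_\iota|\ge\frac12$, and $\langle\D\Psi_\iota,x\rangle>0$ if $|x|\ge5$.
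\item For $j=2,3$, the functions $\langle\D\Psi_j,x\rangle$ on $\Gamma^0_1$, $\langle\D\Psi_1,x-o_2\rangle$ on $\Gamma^0_2$, and $\det(\D\Psi_1,\D\Psi_j)$ on both circles have only simple zeros.
\item Every trajectory of $-\D\Psi_1$ issued from $\Gamma_2^0$ reaches $\Gamma_1^0$ with $x_2>0$ and $|x_1|\le17\eta$.
\item Let $J_1=[-\eta,18\eta]$ and $J_2=-J_1$. For $k=1,2$ and $s\in J_k$, start at $(s,\sqrt{1-s^2})$, follow $-\D\Psi_{k+1}$ until $\Gamma_2^0$ is reached, and then follow $-\D\Psi_1$ until $\Gamma_1^0$ is reached. Both pieces are transversal to the circles at their endpoints, and the final abscissa $T_k(s)$ satisfies $T_k'>\frac43$.
\end{enumerate}
\end{lema}

\begin{proof}
Take $M$ so large that $\omega'\ge2$ on $[17\eta,7]$. Then (i) is immediate for small $\eta$. In (iii), $x_2$ decays like $e^{-t}$, so the journey lasts at least $\ln2>\frac12$. Meanwhile $|x_1|$ starts at most at $1$ and decreases with speed at least $2$ whenever $|x_1|\ge17\eta$.

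For (iv), take $k=1$; the other case is its mirror image. Replace $\chi$ by $0$ for the moment. The construction then depends smoothly on $(s,\eta)$ near $(0,0)$, where it runs along the axis from $(0,1)$ to $(0,2)$ and back. We compute up to $O(s^2+\eta^2)$. On the first piece $x_2=3-2e^{-t}$ and $\dot x_1=-x_1-\kappa_2\eta(x_2-\frac32)$, so this piece ends at the abscissa
\[
\tfrac12\big[s-\kappa_2\eta(\tfrac32-2\ln2)\big]=\tfrac12s-4\eta.
\]
On the second piece $\dot x_1=\kappa_1x_1$, and the abscissa is multiplied by $2^{\kappa_1}=3$. Thus, on $J_1$,
\[
T_1(s)=\tfrac32s-12\eta+O(\eta^2),\qquad T_1'(s)=\tfrac32+O(\eta).
\]
Along the second piece $|x_1|\le|T_1(s)|\le15\eta+O(\eta^2)<16\eta$. Restoring $\chi$ therefore changes nothing.

The first function in (ii) is $1-3x_2+O(\eta)$ in $C^1$. The others have the form $A+M\chi'(x_1)B$, with $A,B$ independent of $M$. By Sard's theorem we may choose $M$ to be a regular value of each $-A/(\chi'B)$ on the set $\{\chi'B\ne0\}$. The zeros in that set are then simple. Where $|x_1|\le16\eta$, $x_2$ is close to one of $-1,1,2,4$. There the scalar product is $x_2(x_2-3)+O(\eta^2)\ne0$, and the derivative of the determinant along the circle with respect to $x_1$ is $\kappa_1(3-x_2)-x_2+O(\eta)\ne0$. In the remaining case $B=\partial_2\Psi_j=0$. Then $x$ is close to $(\pm1,3)$ and the determinant is close to $\mp3$.
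\end{proof}

We fix $\eta<\frac1{100}$ and $M$ as in the lemma.

\subsection{The costs}

For $\iota\le3$ put $\Pi=1-|x-o_\iota|^2$ and $\bar v_\iota=\Psi_\iota+\Pi^3$. A computation gives
\begin{equation}\label{ref}
\begin{split}
|\D\Psi_\iota|^2-|\D\bar v_\iota|^2&=12\,\Pi^2\langle\D\Psi_\iota,x-o_\iota\rangle-36\,\Pi^4|x-o_\iota|^2,\\
L\Psi_\iota-L\bar v_\iota&=-\Pi\,(24-36\Pi-\Pi^2).
\end{split}
\end{equation}
Hence there are $\varrho\in(\frac12,1)$ and smooth functions $\bar g_\iota>0$ and $\bar h_\iota$ on $\overline B_7$ such that
\begin{align*}
&\bar g_\iota=|\D\Psi_\iota|\ \text{ near }\{|x-o_\iota|\ge\varrho\},&&\bar g_\iota>|\D\bar v_\iota|\ \text{ in }B_1(o_\iota),\\
&\bar h_\iota=-L\bar v_\iota\ \text{ in }B_2(o_\iota),&&\bar h_\iota>-L\Psi_\iota\ \text{ outside }\overline B_1(o_\iota).
\end{align*}
Adding one constant to all the $\Psi_\iota$, $\bar v_\iota$ and $\bar h_\iota$, we may assume that $\bar h_\iota>0$. The function equal to $\bar v_\iota$ in $B_1(o_\iota)$ and to $\Psi_\iota$ outside solves \eqref{scal} with data $(\bar g_\iota,\bar h_\iota)$. The next lemma, proved in Subsection \ref{a1}, says that this structure is stable.

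\begin{lema}\label{stab}
Let $\iota\le3$ and $0<\alpha<\beta<1$. Let $g$ be close to $\bar g_\iota$ in $C^5(\overline\set)$, and let $H$ be close to $\bar h_\iota$ in $C^0(\overline\set)\cap C^{3,\beta}(\overline B_{3/2}(o_\iota))$. Then there are a domain $\Cc$ with $C^{2,\alpha}$ boundary $\Gamma$, and functions $v\in C^{3,\alpha}(\overline\Cc)$ and $U\in C^{3,\alpha}(\overline\set\setminus B_\varrho(o_\iota))$, such that:
\begin{enumerate}[label=\rm(\roman*)]
\item $Lv+H=0$ and $g^2-|\D v|^2\ge C^{-1}\dist(\cdot,\Gamma)^2$ in $\Cc$;
\item $|\D U|=g$, and $v$ and $U$ agree to second order on $\Gamma$;
\item $LU+H$ vanishes on $\Gamma$, has positive outer normal derivative there, and is positive in $\overline\set\setminus\overline\Cc$.
\end{enumerate}
As $(g,H)\to(\bar g_\iota,\bar h_\iota)$, we have $\Gamma\to\Gamma^0_\iota$ in $C^{2,\alpha}$ as radial graphs, $U\to\Psi_\iota$ in $C^3$, and $U$ stays bounded in $C^{3,\alpha}$.
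\end{lema}

We record two identities for a solution of $Lv+H=0$ and $z=g^2-|\D v|^2$. For $p\ne0$, let $\mathcal R(p,\xi,t)$ be the unique symmetric $2\times2$ matrix $A$ with $Ap=\xi$ and $\tr A=t$. It depends smoothly on its arguments. Then
\begin{align}
\Delta z&=\mathcal F(x,\D v,\D^2v):=\Delta g^2-2|\D^2v|^2-2|\D v|^2+2\langle\D v,\D H\rangle,\label{z}\\
\D^2v&=\mathcal R\big(\D v,\tfrac12\D(g^2-z),v-H\big)\qquad\text{where }\D v\ne0.\label{hess}
\end{align}

Fix $f>\max_{\iota\le3}\max_{\overline\set}|\Psi_\iota|$. Take smooth $\varpi_1,\varpi_2:\overline\set\to[0,1]$ such that $\varpi_1=1$ near $\partial\set$, $\varpi_2=1$ on the support of $\varpi_1$, and $\varpi_2=0$ on $\overline B_R$. Fix $\Lambda>f\max(1+|\D\varpi_1|+|\Delta\varpi_1|)$. With $\Lambda'\ge\Lambda$ to be chosen, put
\[
(g^0_\iota,h^0_\iota)=(\bar g_\iota+\Lambda\varpi_2,\ \bar h_\iota+\Lambda\varpi_2)\quad(\iota\le3),\qquad(g^0_\iota,h^0_\iota)=(\Lambda',\Lambda)\quad(\iota=4,5).
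\]
Let $\mathcal W$ be the open ball of radius $q$ about $(g^0,h^0)$ in $C^5(\overline\set)^{10}$. For small $q$, the costs in $\mathcal W$ are positive, and $\underline u_{\ell,\iota}=f\varpi_1$ is a strict sub-solution with boundary value $f$. Thus (H1)--(H6) hold.

\subsection{Structure of the solution}

Let $(g,h)\in\mathcal W$, and let $\Sw_\ell=\{u_{\ell,5}=u_{\ell',5}+q\vartheta\}$ be the switching sets in state $5$.

\begin{prop}\label{struc}
There is $\Lambda'$ such that the following holds for small $q$, uniformly in $\vartheta\in(0,1)$ and $(g,h)\in\mathcal W$.
\begin{enumerate}[label=\rm(\roman*)]
\item In $\set$ we have $Lu_{\ell,4}=-H_{\ell,4}$ and $Lu_{\ell,5}=-H_{\ell,5}+q\mu_\ell$, where
\[
\mu_\ell=(u_{\ell,\ell+1}-u_{\ell',\ell'+1}-\vartheta)\uno_{\Sw_\ell}\ge0\quad\text{a.e.}
\]
\item For $\iota\le3$, Lemma \ref{stab} applies to $(g_\iota-\Lambda\varpi_2,H_{\ell,\iota}-\Lambda\varpi_2)$ with $\alpha\ge\frac14$, and gives $\Cc_{\ell,\iota},\Gamma_{\ell,\iota},v_{\ell,\iota},U_{\ell,\iota}$. We have $u_{\ell,\iota}=v_{\ell,\iota}$ in $\Cc_{\ell,\iota}$ and $u_{\ell,\iota}=U_{\ell,\iota}$ in $B_R\setminus\Cc_{\ell,\iota}$. As $q\to0$, $\Gamma_{\ell,\iota}\to\Gamma_\iota^0$ in $C^2$ and $U_{\ell,\iota}\to\Psi_\iota$ in $C^3$.
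\end{enumerate}
\end{prop}

\begin{proof}
For $\iota\le4$ we have $|H_{1,\iota}-H_{2,\iota}|\le q^2\vartheta$. Hence $(u_{2,\iota}-q^2\vartheta,\ u_{1,\iota}-q^2\vartheta)$ is a sub-solution of the frozen system. Lemma \ref{comp} gives $|u_{1,\iota}-u_{2,\iota}|\le q^2\vartheta<q\vartheta$. So each of these components solves \eqref{scal}.

Put $\Theta=u_{1,2}-u_{2,3}$. The double obstacle problem with source $\Theta$, obstacles $\pm\vartheta$ and zero boundary values has a solution $y\in W^{2,p}(\set)$ for all $p<\infty$ \cite{T}. This means that $|y|\le\vartheta$, and that $Ly+\Theta$ is zero on $\{|y|<\vartheta\}$, non-negative on $\{y=\vartheta\}$ and non-positive on $\{y=-\vartheta\}$. Since $\D^2y=0$ a.e.\ on the last two sets,
\begin{equation}\label{y}
Ly+\Theta=\mu_1-\mu_2,\quad\mu_1=(\Theta-\vartheta)\uno_{\{y=\vartheta\}}\ge0,\quad\mu_2=(-\Theta-\vartheta)\uno_{\{y=-\vartheta\}}\ge0.
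\end{equation}
Let $\hat u_{\ell,4}$ and $\hat u_{\ell,5}$ solve the linear equations in (i), with these $\mu_\ell$ and boundary value $f$. Then $\hat u_{1,5}-\hat u_{2,5}=qy$. By \eqref{c0}, the four functions are bounded in $C^{1,3/4}(\overline\set)$ independently of $\Lambda',q,\vartheta$. For large $\Lambda'$ they satisfy the gradient constraints. They then solve the scalar equations for $\iota=4$ and the frozen system for $\iota=5$. By Lemma \ref{comp} they equal $u_{\ell,4}$ and $u_{\ell,5}$, which proves (i).

By Schauder estimates, $u_{\ell,4}$ is bounded in $C^{3,3/4}(\overline B_2)$. So Lemma \ref{stab} applies for $\iota=1$, with $(\alpha,\beta)=(\frac12,\frac34)$. Let $\tilde u$ equal $v$ in $\Cc$ and $U$ outside. It is a sub-solution in $\set$ of the equation for $u_{\ell,1}$, and $\tilde u<f$ on $\partial\set$. Hence $\tilde u\le u_{\ell,1}$.

In $B_R$ the function $\tilde u$ is a solution. On $\partial B_R$ the vector $-\D\tilde u$ points strictly inwards, and the derivative of $\lambda u_{\ell,1}-\tilde u$ along it is at least $(1-\lambda)g_1^2>0$. So the maximum of $\lambda u_{\ell,1}-\tilde u$ over $\overline B_R$ is not attained on $\partial B_R$. By Lemma \ref{comp} it is not positive. Therefore $u_{\ell,1}=\tilde u$ in $B_R$.

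In particular, $u_{\ell,1}$ is bounded in $C^{3,1/2}(\overline B_{3/2}(o_2))$. The same argument now applies to $\iota=2,3$, with $(\alpha,\beta)=(\frac14,\frac12)$.
\end{proof}

\begin{lema}\label{switch}
Let $q$ and $\vartheta$ be small. The points of $\Gamma_{\ell,1}$ with $x_1\le-\eta$ are interior to $\Sw_1$, and those with $x_1\ge\eta$ are interior to $\Sw_2$. The set $\Gamma_{\ell,1}\cap\partial\Sw_\ell$ is finite. Near each of its points, $\Sw_\ell$ is one side of a $C^{1,\delta}$ curve transversal to $\Gamma_{\ell,1}$, for some $\delta>0$, and $u_{\ell,\ell+1}-u_{\ell',\ell'+1}-\vartheta>0$.
\end{lema}

\begin{proof}
We treat $\Sw_1=\{y=\vartheta\}$; the other set is symmetric. As $q\to0$, $\Theta$ tends to $2\kappa_2\eta\,x_1(x_2-\frac32)$ in $C^2(\overline B_{5/4})$. Let $E$ be the set of unit vectors whose angle with $(1,0)$ is at most $\pi/4$. There is $\theta>0$, depending only on $\eta$, such that in $\overline B_{5/4}$
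\[
\Theta\ge2\theta\ \text{ if }x_1\le-\tfrac\eta2,\qquad\partial_e\Theta\le-\theta\ \text{ if }|x_1|\le\tfrac18,\ e\in E.
\]

Put $y_1=\vartheta-y\in[0,2\vartheta]$. By \eqref{y}, $\Delta y_1\ge\Theta-\vartheta$ where $y_1>0$. Suppose that $y_1(\bar x)>0$ at some $\bar x\in B_{9/8}$ with $\bar x_1\le-\frac34\eta$. For small $\vartheta$, the function $y_1-\frac\theta4|x-\bar x|^2$ is subharmonic in $\{y_1>0\}\cap B_{\eta/4}(\bar x)$ and non-positive on its boundary. This is a contradiction, and the first assertion follows.

Since $|y|\le\vartheta$ and $|\Delta y|\le C$, we have $|\D y|\le C\sqrt\vartheta$ in $B_{5/4}$. Let $e\in E$, $\bar x\in B_{9/8}$ and $|\bar x_1|\le\frac1{16}$. In $\{|y|<\vartheta\}\cap B_{1/16}(\bar x)$ we have $\Delta\partial_ey=\partial_ey-\partial_e\Theta\ge\theta/2$. Also $\partial_ey=0$ on $\{|y|=\vartheta\}$. The maximum principle for $\partial_ey-\frac\theta8|x-\bar x|^2$ gives $\partial_ey(\bar x)\le0$ for small $\vartheta$.

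Let $x_0\in\Gamma_{1,1}\cap\partial\Sw_1$. Its abscissa is less than $\eta$ in modulus, so $\Gamma_{1,1}$ is almost horizontal at $x_0$. By the monotonicity just proved, $\Sw_1$ is locally the region to the left of a $1$-Lipschitz graph over the $x_2$-axis. Hence the points of intersection are isolated, and so finite in number.

Since $\mu_1\ge0$, we have $\Theta(x_0)\ge\vartheta$. Suppose that equality holds. Near $x_0$, the set $\{\Theta<\vartheta\}$ has a $C^2$ boundary, and $Ly_1\le\Theta-\vartheta<0$ in it. Hopf's lemma gives $\D y_1(x_0)\ne0$, which is impossible at a minimum. Thus, near $x_0$,
\[
\Delta y_1=(\Theta-\vartheta+y_1)\uno_{\{y_1>0\}},\qquad y_1\ge0,
\]
with a positive Lipschitz coefficient. For such an obstacle problem, the free boundary is $C^{1,\delta}$ near every point at which the contact set has positive density; see \cite{C} and \cite[Thm.~1.1]{FGS}. Transversality follows from the Lipschitz bound.
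\end{proof}

\section{Propagation of singularities through a free boundary}\label{s3}

From now on $g$ and $h$ are smooth. A \emph{ray} of a solution of $|\D U|=g$ is an integral curve of $\D U$.

\begin{lema}\label{ray}
Let $U\in C^2$ solve $|\D U|=g$ in an open set, with $g>0$ smooth. Let $s>2$ be non-integer or $s=\infty$. Suppose that the restriction of $U$ to a segment transversal to the rays is $C^s$ near a point $x$. Then $U$ is $C^s$ near every point of the ray through $x$.
\end{lema}

\begin{proof}
By the equation, $\D U$ is $C^{s-1}$ along the segment. Near the ray, the graph of $\D U$ is swept out from this curve by the smooth flow $\dot x=p$, $\dot p=g\D g$. So it is a $C^{s-1}$ surface. It is also the graph of a $C^1$ map, and the inverse function theorem shows that this map is $C^{s-1}$.
\end{proof}

\subsection{Expansions at a point}

We place the point under study at the origin. We write $F=O_2(|x|^\sigma)$ if $\|F\|_{L^2(B_r)}\le Cr^{\sigma+1}$ for all $r\le r_0$.

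\begin{defin}
Let $s\ge0$ and $0<\delta\le\frac12$, with $s+\delta\notin\mathbb Z$. A function $F$ has the expansion $(\bn,\varphi)$ of type $(s,\delta)$ if
\[
F(x)=P(x)+\varphi(\langle\bn,x\rangle)+O_2(|x|^{s+\delta}),
\]
where $P$ is smooth, $|\bn|=1$, and $\varphi$ is real with $|\varphi(t)|\le C|t|^s$ on $\R$. The expansion is strong if the remainder is $O(|x|^{s+\delta})$.
\end{defin}

The next three lemmas are quantitative. Their constants depend only on the exponents, on the constants and radii in the hypotheses, on $\sup|w|$, on bounds for finitely many derivatives of the smooth functions and curves involved, and on lower bounds for the quantities assumed to be non-zero. The first is a form of the pointwise Schauder estimate of Calder\'on and Zygmund \cite{CZ}; see Subsection \ref{a2}.

\begin{lema}\label{point}
Let $w\in W^{2,2}(B_{r_0})$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $Lw=O_2(|x|^\sigma)$ with $\sigma>0$ non-integer, then $w$ is a polynomial of degree less than $\sigma+2$ plus $O(|x|^{\sigma+2})$.
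\item If $Lw$ has the expansion $(\bn,\varphi)$ of type $(s,\delta)$, then $w$ has the strong expansion $(\bn,\varphi_2)$ of type $(s+2,\delta)$, where $\varphi_2''=\varphi$ and $\varphi_2(0)=\varphi_2'(0)=0$.
\end{enumerate}
\end{lema}

A solution that vanishes on one side of a curve puts a restriction on the profile $\varphi$. We find it by testing against a harmonic function concentrated near the point, as is done in the theory of non-scattering obstacles \cite{BPS}.

\begin{lema}\label{test}
Let $\Omega$ be a domain that is smooth near $0\in\partial\Omega$, with outer normal $\nu$ at $0$. Let $w\in W^{2,2}(B_{r_0})$ vanish in the cone $\{\langle x,\nu\rangle>|x|/2\}$ and satisfy
\[
Lw=F\uno_\Omega+O_2(|x|^{s+\delta}),
\]
where $F$ has the expansion $(\bn,\varphi)$ of type $(s,\delta)$, with $s\ge1$ and $\det(\bn,\nu)\ne0$. Then, for every integer $N>s+3$,
\begin{equation}\label{wav}
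\Big|\int_\R\varphi(t)\,(t-ir)^{-N}\dd t\Big|\le Cr^{s+\delta+1-N},\qquad0<r<1.
\end{equation}
\end{lema}

\begin{proof}
Take $\nu=(0,1)$, and let $P$ be the smooth part of $F$. A finite power series in the signed distance to $\partial\Omega$ gives a smooth $w_0$ with $w_0=|\D w_0|=0$ on $\partial\Omega$ and $Lw_0=P+O(|x|^{s+1})$. Near $0$, the function $\hat w=w-w_0\uno_\Omega$ is in $W^{2,2}$ and vanishes in the cone. In $B_r$, the sets $\Omega$ and $\{x_2<0\}$ differ by a set of measure $O(r^3)$. Since $\delta\le\frac12$,
\begin{equation}\label{hat}
L\hat w=\varphi(\langle\bn,x\rangle)\uno_{\{x_2<0\}}+O_2(|x|^{s+\delta}),
\end{equation}
and the remainder also vanishes in the cone. Apply Lemma \ref{point}(i) with a non-integer $\sigma\in[s-\frac12,s]$. The polynomial is zero, because $\hat w=0$ in a cone. So $\hat w=O(|x|^{s+3/2})$.

The function $E_r=(x_1+ix_2-ir)^{-N-1}$ is harmonic except at $(0,r)$, which lies in the cone. Outside the cone, $|E_r|\le C(|x|+r)^{-N-1}$. Let $\varpi$ be a fixed cut-off function equal to $1$ near $0$. Then
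\[
\int\varpi E_r\,L\hat w=\int\hat w\,L(\varpi E_r)=-\int\varpi E_r\hat w+O(1)=O(r^{s+5/2-N}).
\]
Summation over dyadic annuli shows that the remainder in \eqref{hat} contributes $O(r^{s+\delta+1-N})$ to the left-hand side. Removing $\varpi$ from the main term costs $O(1)$. Hence
\[
\int_{\{x_2<0\}}\varphi(\langle\bn,x\rangle)E_r\,\dd x=O(r^{s+\delta+1-N}).
\]
Write $x=(t,0)+\lambda e$ with $\lambda>0$, where $e\perp\bn$ is the unit vector with $e_2<0$. Integration in $\lambda$ turns the last integral into
\[
\frac{|e_2|}{N(e_1+ie_2)}\int_\R\varphi(\bn_1t)\,(t-ir)^{-N}\dd t.
\]
Since $|e_2|=|\bn_1|>0$, a change of variable gives \eqref{wav}, after complex conjugation if $\bn_1<0$.
\end{proof}

In the next two results, $(\Cc,\Gamma,v,U,H,g)$ belong to one of the six components in Proposition \ref{struc}(ii).

\begin{lema}\label{out}
Suppose that $U$ is smooth near $x_0\in\Gamma$. Suppose that $H$ has at $x_0$ a strong expansion $(\bn,\varphi)$ of type $(s,\delta)$, with $s\ge2$ and $\bn$ not normal to $\Gamma$. Then \eqref{wav} holds.
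\end{lema}

\begin{proof}
The function $F=LU+H$ also has the strong expansion $(\bn,\varphi)$. Let $P$ be its smooth part. By Lemma \ref{stab}, $\Cc=\{F<0\}$ locally, $P(0)=0$ and $\D P(0)=\D F(0)\ne0$. Moreover $w=(U-v)\uno_\Cc$ is in $W^{2,\infty}$ near $0$, with $Lw=F\uno_{\{F<0\}}$.

Let $\Omega=\{P<0\}$. On the symmetric difference of $\Omega$ and $\{F<0\}$, both $|F|$ and $|P|$ are at most $|F-P|\le C|x|^s$. That set therefore has measure $O(r^{s+1})$ in $B_r$, and $Lw=F\uno_\Omega+O_2(|x|^{s+1/2})$. Lemma \ref{test} applies.
\end{proof}

\subsection{Incoming and outgoing rays}

\begin{prop}\label{refl}
Let $U^*\in C^{3,1/4}$ solve $|\D U^*|=g^*$ near $x_*\in\Gamma$, with $g^*>0$ smooth and $\D U^*(x_*)$ transversal to $\Gamma$. Suppose that $L^jH-c_*U^*$ is smooth near $x_*$, for an integer $j\ge0$ and a constant $c_*\ne0$. Suppose also that one of the following holds:
\begin{enumerate}[label=\rm(\alph*)]
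\item $U$ is smooth near $x_*$;
\item $\Gamma$ is smooth near $x_*$, and $\det(\D U,\D U^*)\ne0$ at $x_*$.
\end{enumerate}
Then $U^*$ is smooth near $x_*$.
\end{prop}

\begin{proof}
Let $s\in\frac18+\frac14\mathbb Z$, $s>3$. We show that if $U^*$ is $C^s$ near $x_*$, then it is $C^{s+1/4}$ near $x_*$. This suffices. Indeed, the hypotheses hold on an open arc about $x_*$. By induction from $s=\frac{25}8$, $U^*$ is then $C^s$ near each point of the arc, for every $s$. By Lemma \ref{ray} it is smooth on the union of the rays through the arc.

\emph{Step 1: expansion of $U^*$.} Let $\bt$ be the unit tangent of $\Gamma$ at $x_*$. Take a compactly supported $\phi\in C^s(\R)$ with $\phi(t)=U^*(x_*+t\bt)$ near $0$. For $t_0$ near $0$, let $p$ be the Taylor polynomial of $\phi$ at $t_0$ of degree $\lfloor s\rfloor$, and put $\rho(t)=(\phi-p)(t_0+t)$. Then $|\rho(t)|\le C|t|^s$ and $|\rho'(t)|\le C|t|^{s-1}$ on $\R$. The ray of $U^*$ through $x_*+t_0\bt$ meets $\Gamma$ at a point $x_0$ near $x_*$. All the estimates below are uniform in $t_0$.

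By the method of characteristics, $|\D\hat U|=g^*$ has a smooth solution in a fixed neighbourhood of $x_*$ such that $\hat U(x_*+t\bt)=p(t)$ and $\D\hat U=\D U^*$ along this ray. The $C^2$ field $Z=\D U^*+\D\hat U$ satisfies $\langle Z,\D(U^*-\hat U)\rangle=0$. Let $x_*+\mathsf t(x)\bt$ be the point where the integral curve of $Z$ through $x$ meets the tangent line. Then
\[
U^*(x)=\hat U(x)+\rho(\mathsf t(x)-t_0),\qquad\mathsf t(x)-t_0=\lambda\langle\bn,x-x_0\rangle+O(|x-x_0|^2).
\]
Here $\bn\perp\D U^*(x_0)$ is a unit vector and $C^{-1}\le\lambda\le C$. So $U^*$ has at $x_0$ the strong expansion $(\bn,\rho(\lambda\,\cdot))$ of type $(s,\frac12)$, and $\bn$ is not normal to $\Gamma$.

Put $s'=s+2j$. By Schauder estimates, $H$ is $C^{s'}$ near $x_*$. Applying Lemma \ref{point}(ii) $j$ times, we see that $H$ has at $x_0$ a strong expansion $(\bn,\varphi)$ of type $(s',\frac12)$, with $\varphi^{(2j)}=c_*\rho(\lambda\,\cdot)$.

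\emph{Step 2: the restriction on the profile.} We claim that, for a fixed integer $N>s+3$,
\begin{equation}\label{rho}
\Big|\int_\R\rho(t)\,(t-ir)^{-N}\dd t\Big|\le Cr^{s+\frac14+1-N}.
\end{equation}
In case (a), this follows from Lemma \ref{out}, with $N+2j$ in place of $N$, and integration by parts.

Consider case (b), and let $z=g^2-|\D v|^2$, which vanishes on $\Gamma$ together with its gradient. Suppose that $v$ is $C^t$ up to $\Gamma$ near $x_*$, with $t>2$ and $t-s'\in\mathbb Z$. By \eqref{z} and the boundary Schauder estimates, $z\in C^{\min\{t,s'+1\}}$. By \eqref{hess}, $v\in C^{\min\{t+1,s'+2\}}$. Iterating, we get $v\in C^{s'+2}$ up to $\Gamma$. Thus $w=z\uno_\Cc$ is in $W^{2,\infty}$, and
\[
Lw=\big(2\langle\D v,\D H\rangle+F_1\big)\uno_\Cc,\qquad F_1\in C^{s'}.
\]
Extend $v$ and $F_1$ across $\Gamma$, and place $x_0$ at the origin. The remainder in the expansion of $H$ is $O(|x|^{s'+1/2})$ and is bounded in $C^{s'}$. So its Hessian is $O(|x|^{s'-2})$, and by interpolation its gradient is $O(|x|^{s'-3/4})$. Hence the function in parentheses has the expansion
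\[
\big(\bn,\ 2\langle\D v(x_0),\bn\rangle\varphi'\big)\quad\text{of type }(s'-1,\tfrac14).
\]
By (b), $\langle\D v(x_0),\bn\rangle$ is bounded away from zero. Lemma \ref{test}, with $\Omega=\Cc$ and $N+2j-1$ in place of $N$, gives \eqref{rho} after integration by parts.

\emph{Step 3: conclusion.} We read the regularity of $\phi$ from its Cauchy integral, as in \cite{HT}. Let $\mathcal K(\xi)=\int\phi(t)(t-\xi)^{-1}\dd t$ for $\operatorname{Im}\xi>0$. Since $\int p(t)(t-\xi)^{-N}\dd t=0$, \eqref{rho} says that
\[
|\mathcal K^{(N-1)}(t_0+ir)|\le Cr^{s+\frac14-(N-1)}
\]
for all small $|t_0|$ and $r$. By integration in $r$ and the Hardy--Littlewood criterion \cite[Ch.~5]{Du}, $\mathcal K$ is $C^{s+1/4}$ up to the real axis near $0$. The boundary value of $\operatorname{Im}\mathcal K$ is $\pi\phi$. So $\phi$ is $C^{s+1/4}$ near $0$, and Lemma \ref{ray} completes the proof.
\end{proof}

The switching control provides the first singularity.

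\begin{lema}\label{seed}
$U_{\ell,1}$ is not smooth near any point of $\Gamma_{\ell,1}\cap\partial\Sw_\ell$.
\end{lema}

\begin{proof}
Let $\bn$ be the inner normal of $\Sw_\ell$ at such a point. By Proposition \ref{struc}(i) and Lemma \ref{switch}, $Lu_{\ell,5}$ has the expansion $(\bn,c_0\uno_{\{t>0\}})$ of type $(0,\delta)$, with $c_0>0$ and some $\delta>0$. The vector $\bn$ is not normal to $\Gamma_{\ell,1}$. Apply Lemma \ref{point}(ii) to $u_{\ell,5}$ and then to $u_{\ell,4}$. It follows that $H_{\ell,1}$ has the strong expansion $(\bn,-q^2c_0t_+^4/24)$ of type $(4,\delta)$.

If $U_{\ell,1}$ were smooth near the point, Lemma \ref{out} would give
\[
\int_0^\infty t^4(t-ir)^{-N}\dd t=O(r^{5+\delta-N}).
\]
This is false, because the integral equals $(-ir)^{5-N}\,4!\,(N-6)!/(N-1)!$.
\end{proof}

\section{The return map and proof of Theorem \ref{main}}\label{s4}

Let $\iota\le3$. By Lemma \ref{geo}(i) and Proposition \ref{struc}(ii), the trajectory of $-\D U_{\ell,\iota}$ from a point $x\in B_R\setminus\Cc_{\ell,\iota}$ stays in $B_R$ and reaches $\Gamma_{\ell,\iota}$ transversally. Denote the point of arrival by $\mathbf p_{\ell,\iota}(x)$.

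We assign an \emph{incoming index} to points of the free boundaries.
\begin{itemize}
\item If $x\in\Gamma_{\ell,2}$ or $x\in\Gamma_{\ell,3}$, it is $(\ell,1)$. Near $x$ the source is a smooth function plus $qU_{\ell,1}$.
\item If $x\in\Gamma_{\ell,1}\setminus\partial\Sw_\ell$, it is $(k,k+1)$, where $k=\ell$ if $x\notin\Sw_\ell$, and $k=\ell'$ otherwise. Near $x$, the difference $u_{\ell,5}-u_{k,5}$ is constant and $Lu_{k,5}=-h_5-qU_{k,k+1}$. Hence $L^2H_{\ell,1}-q^3U_{k,k+1}$ is smooth there.
\end{itemize}
By Lemma \ref{switch}, $k=2$ when $x_1\le-\eta$, and $k=1$ when $x_1\ge\eta$.

Let $\mathcal A_\ell=\{x\in\Gamma_{\ell,1}:x_2>0,\ |x_1|<18\eta\}$. We parametrize this arc by the abscissa. The curves and the fields $\D U_{\ell,\iota}$ converge in $C^2$ as $q\to0$. By Lemma \ref{geo}(ii)--(iv), we can therefore fix $q$ and $\vartheta$ so small that the previous results hold, together with the following.
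\begin{enumerate}[label=(P\arabic*)]
\item At all but finitely many points of each $\Gamma_{\ell,\iota}$, the incoming index is defined, and the incoming ray is neither tangent to $\Gamma_{\ell,\iota}$ nor parallel to $\D U_{\ell,\iota}$.
\item $\mathbf p_{\ell,1}$ maps $\Gamma_{\ell,2}\cup\Gamma_{\ell,3}$ into $\mathcal A_\ell$.
\item Let $x\in\mathcal A_\ell$ and $x_1\in J_k$. Then $\D U_{k,k+1}$ is transversal to $\Gamma_{\ell,1}$ at $x$, and $\D U_{k,1}$ is transversal to $\Gamma_{k,k+1}$ at $\mathbf p_{k,k+1}(x)$. The return map $\mathbf p_{k,1}\circ\mathbf p_{k,k+1}:\mathcal A_\ell\to\mathcal A_k$ has derivative at least $\frac54$ at $x$.
\end{enumerate}

Let $\mathcal E_{\ell,\iota}$ be the relatively open set of points of $\Gamma_{\ell,\iota}$ near which $U_{\ell,\iota}$ is smooth. The next proof uses the interval expansion argument known from Lorenz maps \cite{Wil}.

\begin{lema}\label{empty}
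All the sets $\mathcal E_{\ell,\iota}$ are empty. Consequently, $U_{\ell,\iota}$ is not smooth near any point of $B_R\setminus\Cc_{\ell,\iota}$.
\end{lema}

\begin{proof}
Proposition \ref{refl}(a) and Lemma \ref{ray} give the following rule. If $x\in\mathcal E_{\ell,\iota}$ has incoming index $(k,\kappa)$, and the incoming ray is transversal to $\Gamma_{\ell,\iota}$ at $x$, then $\mathbf p_{k,\kappa}(x)\in\mathcal E_{k,\kappa}$.

Suppose that some $\mathcal E_{\ell,\iota}$ is non-empty. Applying the rule once or twice, at points provided by (P1), we find by (P2) that some $\mathcal E_{k,1}\cap\mathcal A_k$ is non-empty. Measure arcs by the length of their projection on the $x_1$-axis. Let $l\in(0,36\eta]$ be the supremum of the lengths of the arcs contained in $\mathcal E_{1,1}\cap\mathcal A_1$ or in $\mathcal E_{2,1}\cap\mathcal A_2$. Take such an arc, in $\mathcal E_{\ell,1}\cap\mathcal A_\ell$ say, of length greater than $\frac45l$.

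By Lemma \ref{seed}, the arc does not meet $\partial\Sw_\ell$. So the incoming index $(k,k+1)$ is constant along it, and its abscissas lie in $J_k$. By (P2), (P3) and two applications of the rule, the return map sends it onto an arc in $\mathcal E_{k,1}\cap\mathcal A_k$ of length greater than $l$. This is a contradiction.

The second assertion follows from Lemma \ref{ray}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Hypotheses (H1)--(H6) were checked in Section \ref{s2}. The regularity assertions in (ii) follow from Lemma \ref{stab} and Proposition \ref{struc}. Suppose that an arc of $\Gamma_{\ell,\iota}$ is smooth. It contains a point as in (P1). By Proposition \ref{refl}(b), the incoming function is smooth near that point, which contradicts Lemma \ref{empty}. This proves (ii).

For (i), suppose that some component is smooth in a disc $B\subset B_R$. The six curves $\Gamma_{\ell,\iota}$ and the sets $\partial\Sw_1,\partial\Sw_2$ are closed and nowhere dense, so we may assume that $B$ avoids them. We exclude the states in turn.

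If $u_{\ell,2}$ or $u_{\ell,3}$ is smooth in $B$, then by Lemma \ref{empty} the disc lies in the corresponding set $\Cc_{\ell,\iota}$. The equation shows that $u_{\ell,1}$ is smooth in $B$. Since $B$ is then disjoint from $\Cc_{\ell,1}$, this contradicts Lemma \ref{empty}. If $u_{\ell,5}$ is smooth in $B$, so is $u_{k,k+1}$, with $k$ as in the definition of the incoming index. If $u_{\ell,4}$ is smooth in $B$, so is $u_{\ell,5}$. Finally, if $u_{\ell,1}$ is smooth in $B$, then $B\subset\Cc_{\ell,1}$ by Lemma \ref{empty}, and $u_{\ell,4}$ is smooth in $B$. Each of these cases reduces to one already excluded.
\end{proof}

\appendix
\section{Proofs of the auxiliary results}

\subsection{Proof of Lemma \ref{stab}}\label{a1}

We drop the index $\iota$ and measure polar coordinates $(r,\theta)$ from $o_\iota$. Soner and Shreve \cite{SS} study the free boundary through the modulus of the gradient, and Schaeffer \cite{S1} proves a stability theorem for the obstacle problem. To avoid a loss of derivatives, we treat $z=g^2-|\D v|^2$ and $w=\langle\D v,\D z\rangle$ as additional unknowns.

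\emph{Step 1: an extended system.} If $Lv+H=0$, then \eqref{z} holds, and
\[
\Delta w=\langle\D v,\D\Delta z\rangle+2\tr[\D^2v\,\D^2z]+\langle\D v-\D H,\D z\rangle.
\]
Insert \eqref{z} in the first term. Third derivatives of $v$ occur only in the combination $\sum_i\partial_iv\,\partial_i\D^2v=\frac12\D^2(g^2-z)-(\D^2v)^2$. Thus $\Delta w=\mathcal G$, where $\mathcal G$ is a polynomial in $\D v,\D^2v,\D z,\D^2z$, the derivatives of $H$ up to order two, and those of $g^2$ up to order three. Where $\D v\ne0$, the Hessians of $v$ and $z$ equal the first order expressions
\[
A_v=\mathcal R\big(\D v,\tfrac12\D(g^2-z),v-H\big),\qquad A_z=\mathcal R\big(\D v,\ \D w-A_v\D z,\ \mathcal F(x,\D v,A_v)\big).
\]

Now regard $v,z,w$ as independent. On $\Cc=\{r<1+\gamma(\theta)\}$, whose boundary $\Gamma$ has unit tangent $\bt$, consider
\begin{equation}\label{ext}
\begin{gathered}
Lv=-H,\qquad\Delta z=\mathcal F,\qquad\Delta w=\mathcal G\qquad\text{in }\Cc,\\
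|\D v|^2+z=g^2,\quad\langle\D v,\D z\rangle=w,\quad\langle A_z\bt,\bt\rangle=z,\quad w=0\qquad\text{on }\Gamma.
\end{gathered}
\end{equation}
For the data $(\bar g,\bar h)$, a smooth solution is given by $\gamma=0$, $\bar v$, $\bar z=\bar g^2-|\D\bar v|^2$ and $\bar w=\langle\D\bar v,\D\bar z\rangle$. On the unit circle write $X=\D\bar v=X_\nu\nu+X_\bt\bt$. By \eqref{ref}, on that circle
\[
\bar z=0,\quad\D\bar z=0,\quad\D^2\bar z=\mu\,\nu\otimes\nu,\quad\partial_r\bar w=\mu X_\nu,\qquad\text{where }\mu=96X_\nu>0.
\]

\emph{Step 2: the linearization.} Pull \eqref{ext} back to the unit disc by the map $\Phi:(r,\theta)\mapsto(r+\varpi(r)\gamma(\theta),\theta)$, where $\varpi$ is $0$ near $0$ and $1$ near $1$. Take all four unknowns in $C^{2,\alpha}$. The interior equations take values in $C^{0,\alpha}$, the first three boundary conditions in $C^{1,\alpha}$, and the last in $C^{2,\alpha}$. For $j=0,1$, composition $(F,\Phi)\mapsto F\circ\Phi$ is $C^1$ from $C^{j+1,\beta}\times C^{2,\alpha}$ to $C^{j,\alpha}$, because $\beta>\alpha$. So we obtain a $C^1$ map of the unknowns and the data.

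We express its derivative at the reference solution through $\dot\gamma$ and the variations $\dot v,\dot z,\dot w$ at fixed $x$. They differ from the variations of the pulled-back functions by smooth multiples of $\varpi\dot\gamma$, so this is an isomorphic change of variables. The derivative has the following components, where dots stand for terms in $\dot v$ and $\dot z$ only:
\[
\begin{array}{ll}
\text{interior}&\text{boundary}\\[2pt]
L\dot v&2\langle X,\D\dot v\rangle+\dot z\\
\Delta\dot z+(\text{terms in }\dot v)\qquad&\langle X,\D\dot z\rangle-\dot w\\
\Delta\dot w+\cdots&\langle Y,\D\dot w\rangle+\mu\dot\gamma+\cdots\\
&\dot w+\mu X_\nu\dot\gamma.
\end{array}
\]
Here $Y=(X_\bt\bt-X_\nu\nu)/|X|^2$, since $\langle\mathcal R(X,\xi,0)\bt,\bt\rangle=\langle Y,\xi\rangle$. The variation of $\bt$ contributes nothing, because $\D^2\bar z\,\bt=0$. The coefficient of $\dot\gamma$ in the third row is $\partial_r(r^{-2}\bar z_{\theta\theta}+r^{-1}\bar z_r-\bar z)=\mu$.

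In the boundary column, the terms $\dot z$, $\dot w$ and $\mu\dot\gamma$ in the first, second and third rows are compact. Without them the operator is triangular. Its diagonal consists of three regular oblique derivative problems and the multiplication by $\mu X_\nu>0$. So it is Fredholm of index zero \cite[Sec.~6.7]{GT}.

Take an element of the kernel. The functions $v_t=\bar v+t\dot v$ solve $Lv_t=-\bar h$. Put $z_t=\bar g^2-|\D v_t|^2$ and $w_t=\langle\D v_t,\D z_t\rangle$. By Step 1, $\dot z-\partial_tz_t|_{t=0}$ is harmonic. It vanishes on the circle, so it is zero. In the same way, $\dot w=\partial_tw_t|_{t=0}$. Hence the variation of $A_z$ is $\D^2\dot z$, up to the boundary by continuity. The last two boundary conditions become
\[
\dot z_{\theta\theta}+\dot z_r+\mu\dot\gamma-\dot z=0,\qquad X_\nu(\dot z_r+\mu\dot\gamma)+X_\bt\dot z_\theta=0.
\]
Thus $\dot z_{\theta\theta}-(X_\bt/X_\nu)\dot z_\theta-\dot z=0$ on the circle, and $\dot z=0$ there by the maximum principle. Now $L\dot v=0$ with $\langle X,\D\dot v\rangle=0$ on the boundary, so $\dot v=0$ by Hopf's lemma. Then $\dot z$, $\dot w$ and $\dot\gamma$ vanish too.

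The implicit function theorem gives a solution of \eqref{ext} for nearby data. After the pull-back, it tends to the reference solution in $C^{2,\alpha}$.

\emph{Step 3: return to the original problem.} By interior regularity, $v\in C^5(\Cc)$. The function $z-g^2+|\D v|^2$ is harmonic and vanishes on $\Gamma$, so it is zero. The same then holds for $w-\langle\D v,\D z\rangle$. Therefore $A_v=\D^2v$ and $A_z=\D^2z$ near $\Gamma$. In particular, $v\in C^{3,\alpha}(\overline\Cc)$, and $\D v|_\Gamma$ converges in $C^{2,\alpha}$ as a function of $\theta$.

At an extremum of $z|_\Gamma$ we have $\langle\D z,\bt\rangle=0$ and $\langle\D z,\D v\rangle=0$, so $\D z=0$. There, the second derivative of $z|_\Gamma$ in arc length equals $\langle\D^2z\,\bt,\bt\rangle=z$. This excludes a positive maximum and a negative minimum. Hence $z=0$ on $\Gamma$, and then $\D z=0$ on $\Gamma$. Since $z$ is $C^2$-close to $\bar z$, (i) follows.

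\emph{Step 4: the outer function.} Extend $g-\bar g$ to $\overline B_7$ by a bounded extension operator. Solve $\dot x=p$, $\dot p=g\D g$, $\dot U=g^2$, forwards and backwards, from the initial values $(x,\D v(x),v(x))$, $x\in\Gamma$. For the reference data, the trajectories are those of $\D\Psi$. By Lemma \ref{geo}(i), they cover a neighbourhood of $\overline\set\setminus B_\varrho(o_\iota)$ diffeomorphically, in bounded time. This persists for nearby data. We obtain a solution $U$ of $|\D U|=g$ whose gradient $p$ is bounded in $C^{2,\alpha}$ and tends to $\D\Psi$ in $C^2$.

On $\Gamma$ we have $U=v$ and $\D U=\D v$. The Hessians agree on $\bt$. They also agree on $\D v$, since $\D^2U\,\D U=g\D g$ and $\D^2v\,\D v=g\D g-\frac12\D z$. This proves (ii), and shows that $LU+H=0$ on $\Gamma$. Finally, $LU+H\to L\Psi+\bar h$ uniformly, and in $C^1$ near the circle. By \eqref{ref} and the choice of $\bar h$, the limit has radial derivative $48$ on the circle and is positive outside it. This proves (iii).\qed

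\subsection{Proof of Lemma \ref{point}}\label{a2}

We follow the method of \cite{Wa}. Let $r_j=2^{-j}r_0$, and let $w_j$ solve $Lw_j=0$ in $B_{r_j}$ with $w_j=w$ on the boundary. By the Aleksandrov maximum principle, $|w-w_j|\le Cr_j\|Lw\|_{L^2(B_{r_j})}\le Cr_j^{\sigma+2}$. Interior estimates give
\[
|\D^i(w_{j+1}-w_j)|\le C_ir_j^{\sigma+2-i}\quad\text{in }B_{r_{j+2}}.
\]
Let $K=\lfloor\sigma\rfloor+2$. Let $p$ be the sum of the Taylor polynomials of degree $K$ of $w_0$ and of all the $w_{j+1}-w_j$. For $r_{J+2}\le|x|\le r_{J+1}$,
\[
|w-p|(x)\le Cr_J^{\sigma+2}+C|x|^{K+1}\sum_{j\le J}r_j^{\sigma+1-K}+C\sum_{j\ge J}\sum_{i\le K}|x|^ir_j^{\sigma+2-i}.
\]
Since $K<\sigma+2<K+1$, this is at most $C|x|^{\sigma+2}$, which proves (i).

For (ii), let $P$ be the smooth part of $Lw$, and choose a smooth $P_1$ with $LP_1=P$. Since $|\varphi_2(t)|\le C|t|^{s+2}$, we have $L[w-P_1-\varphi_2(\langle\bn,x\rangle)]=O_2(|x|^{s+\delta})$. Now apply (i).\qed

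\subsection{Proof of Proposition \ref{pos}}

Remove from $\set$ the boundaries of the relatively closed sets $\{u^\varepsilon_{\ell,\iota}=u^\varepsilon_{\ell',\iota}+\vartheta_{\ell,\ell'}\}$, $\ell'\ne\ell$. What remains is open and dense. Let $B$ be a ball in it. On $B$, each component either equals another component plus a switching cost, or has no active switching constraint. A chain of equalities of the first kind cannot close up, as there is no loop of zero cost. So every component differs by a constant from one that solves the penalized elliptic equation in $B$. Starting from $W^{2,\infty}_{\rm loc}$, Schauder theory gives smoothness of all components in $B$.

For $u$ and $d=1$, also remove the boundaries of the sets $\{|u'_{\ell,\iota}|=g_\iota\}$. The only new possibility is $u'_{\ell,\iota}=\pm g_\iota$ on $B$, with a fixed sign. Such a component is smooth, and the same argument applies.\qed

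\end{document}
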